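# Price Caps and the Selection of Normalized Nash Equilibria in Linear-Quadratic Games: Worst-Case Exponents and ∃ℝ-Completeness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal can select among the equilibria of a game with shared constraints by tuning Rosen's scaling factors, which fix the relative prices paid by the players. We ask how large the ratio between these factors must be to come within ε of a given limit of normalized Nash equilibria. We consider N ≥ 2 players with quadratic utilities, concave in their own strategies, and polytopes as strategy sets. They share k linear inequality constraints that have a Slater point.

For separable, strongly concave utilities, the worst-case ratio is of order $\varepsilon^{-\min(N-1,k)}$. For general utilities, let p and q be the smaller and the larger of N−2 and k−1. If p ≥ 1, the worst-case exponent lies between $(\lfloor q/p\rfloor+1)^p$ and $(22q/p)^p$. We determine it exactly when N ≤ 3 or k ≤ 2.

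The lower bounds hold for strongly monotone games with arbitrarily weak interactions and a unique normalized equilibrium for each scaling. In such a game with N ≥ 3 players and N constraints, a linear cost can stay at 1 for all ratios up to $2^{2^{N-2}}$, although its minimum is 0. When N and k are part of the input and the ratio is uncapped, the principal's problem is ∃ℝ-complete, even with this gap. Selection among all generalized Nash equilibria is in NP.

## 1 Introduction

### 1.1 Context of the Problem

When agents compete for shared capacity, the resulting game usually has a continuum of generalized Nash equilibria (GNEs). Rosen [1] singled out the normalized Nash equilibria (NNEs), at which player n faces the prices $\lambda/r_n$ for a common vector λ.

Le Cadre, Mou and Höschle [2] turn the scaling factors r into a design instrument. They compute NNEs by a parametrized Inexact-ADMM, and suggest that a wide enough range of r spans the equilibrium set [2, Remark 4.3]. Their principal samples r between bounds interpreted as price caps, and keeps the sample with the lowest system-level cost. In their two-player experiment, the outcome has nearly stabilized when the ratio of the factors reaches $10^3$.

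This leaves open how wide the range must be in larger games, and whether sampling can be replaced by an efficient search. We address both questions, independently of the algorithm used to compute each NNE.

### 1.2 Related Work Review

Nabetani, Tseng and Fukushima [3] study which GNEs can be obtained from parametrized variational inequalities. With one shared constraint, every strictly complementary GNE is normalized. With several, NNEs can miss part of the GNE set. Hall, Nax and Bolognani [4] use the first fact for fair selection, and note that equilibria reached only in the limit need further analysis. Cao et al. [5] show that regular NNEs depend smoothly on the weights, and tune the weights by a gradient method. To our knowledge, the literature contains neither a worst-case rate in terms of the cap nor a completeness result for the choice of r.

General tools come from real algebraic geometry. Basu and Mohammad-Nezhad [6] bound the Łojasiewicz exponents of semialgebraic functions of degree d in n variables by $(8d)^{2(n+7)}$. Chains of repeated powers show that exponential growth in n is unavoidable [6, Example 1]. Our lower bounds implement such chains with prices. Our upper bounds do not depend on the number of decision variables, and are polynomial when N or k is fixed. They use critical point counting and deformation, in the spirit of [7, 8].

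The separable case uses the boundedness of scaled projections [9, 10], and a decomposition into scales similar to layered least squares [11]. Simulating gates by best responses is familiar from [12], and ∃ℝ-completeness is known for questions about Nash equilibria of finite games [13]. In our hard instances each equilibrium is unique and explicit, so the difficulty lies entirely in the choice of r.

### 1.3 Contributions

All results concern the linear-quadratic games with shared constraints specified in Assumption 1.

1. For separable, strongly concave utilities, the worst-case exponent of the cap is exactly min(N−1, k) (Theorem 1).
2. For general utilities, the exponent is $\Theta(k^{N-2})$ for fixed N, $\Theta(N^{k-1})$ for fixed k, and $2^{\Theta(N)}$ for k = N. It equals k for three players and N−1 for two constraints. Arbitrarily weak interactions suffice for the lower bounds (Theorems 2 and 3).
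3. The principal may need a doubly exponential price ratio to gain anything (Corollary 2). The uncapped problem with a linear cost is ∃ℝ-complete, even with a constant gap (Theorem 4).

### 1.4 Organization of the Paper

Section 2 defines the model and the exponent. Section 3 treats separable utilities and Section 4 the general case. Section 5 draws the consequences for incentive design, and Section 6 concludes. The general upper bounds are proved in the Appendix.

## 2 Problem Statement

There are N ≥ 2 players. Player n chooses $x_n\in X_n$ to maximize $\Pi_n(x_n,x_{-n})$, subject to k ≥ 1 shared constraints $Ax=\sum_nA_nx_n\le b$. We write $X=\prod_nX_n$ and $F_n=\nabla_{x_n}\Pi_n$.

**Assumption 1.** Each $X_n$ is a polytope. Each $\Pi_n$ is quadratic in x and concave in $x_n$, so that $F(x)=c-Mx$. Some $\hat x\in X$ satisfies $A\hat x<b$.

This assumption holds throughout.

### 2.1 From Generalized to Capped Normalized Equilibria

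Let $\mathcal N_{X_n}$ denote the normal cone. A point $x\in X$ is a GNE if and only if some matrix $\Lambda\in\mathbb R^{N\times k}$, with rows $\Lambda_n$, satisfies

$$F_n(x)-A_n^T\Lambda_n\in\mathcal N_{X_n}(x_n),\qquad 0\le\Lambda_n\perp b-Ax\ge0\qquad\text{for all }n.\tag{1}$$

**Definition 1 (NNE [1]).** Let r > 0 and $s_n=1/r_n$. The point x is an NNE for r, or for s, if (1) holds with $\Lambda=s\lambda^T$ for some λ. The *spread* of s is $\max_ns_n/\min_ns_n$.

An NNE exists for every r [1]. Let $E_R$ be the set of NNEs with spread at most R, and let E be the closure of $\bigcup_RE_R$.

**Definition 2 (Cap exponent).** D(N,k) is the infimum of the α > 0 such that, for every game with N players and k shared constraints and every $x^*\in E$,

$$\operatorname{dist}(x^*,E_R)=O(R^{-1/\alpha})\qquad(R\to\infty).$$

The implied constant may depend on the game and on $x^*$. Distances are in the maximum norm.

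### 2.2 Economic Interpretation of the Cap

Under the cap R, no player pays more than R times what another pays for the same resource. A principal with a Lipschitz cost J(x) then loses $\min_{E_R}J-\min_EJ$. Taking $x^*$ to be a minimizer on E shows that any bound on the distance also bounds this loss. We compare with E, rather than with all GNEs, to isolate the effect of the cap.

**Lemma 1.** There is a constant C such that $(\min_ns_n)\lambda_j\le C$ at every NNE and for every j. Consequently $E_R$ is compact.

*Proof.* Test the inclusion in (1) against $\hat x_n-x_n$, divide by $s_n$ and sum over n. Since $\lambda^TAx=\lambda^Tb$,

$$\lambda^T(b-A\hat x)\le\sum_nF_n(x)^T(x_n-\hat x_n)/s_n.$$

The bound follows because X is bounded and $b-A\hat x>0$. For compactness, normalize s to lie in $[1/R,1]^N$ and pass to the limit in (1). ∎

## 3 Games with Separable Utilities

We first show that, in any game, a target becomes an NNE of moderate spread after a small change in the marginal utilities.

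**Proposition 1.** Let $x^*\in E$. For every small ε > 0, there are s with spread $O(\varepsilon^{-\min(N-1,k)})$ and $c'=c+O(\varepsilon)$ such that $x^*$ is an NNE for s of the game with $F(x)=c'-Mx$.

*Proof.* Take NNEs $x^\nu\to x^*$ with data $(s^\nu,\lambda^\nu)$. Let I be the set of shared constraints active at $x^*$. For large ν, the vector $\lambda^\nu$ is supported on I and $\mathcal N_{X_n}(x_n^\nu)\subseteq\mathcal N_{X_n}(x_n^*)$. The inclusion

$$F_n(x^*)-s_nA_n^T\lambda\in\mathcal N_{X_n}(x_n^*)$$

is a finite system of inequalities of the form

$$s_n\,a^T\lambda\ge\alpha,\tag{2}$$

which $(s^\nu,\lambda^\nu)$ satisfies up to o(1). It suffices to satisfy all of them up to O(ε), with λ ≥ 0 supported on I. Indeed, the distance to a polyhedral cone is at most a constant times the violation of its inequalities [14], and this distance can be absorbed in c′.

*Scales.* Along a subsequence,

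$$\lambda^\nu=\sum_{l=1}^Lt_l^\nu e_l,\qquad 0\le L\le k,\qquad t_l^\nu>0,\qquad t_{l+1}^\nu/t_l^\nu\to0,$$

with fixed orthonormal vectors $e_l$ supported on I. To see this, take for $e_1$ a limit of $\lambda^\nu/\|\lambda^\nu\|_2$, and repeat on the orthogonal remainder until it vanishes.

We may assume that every $s_n^\nu t_l^\nu$ converges in [0,∞]. The *level* l(n) of player n is the largest l for which this limit is positive, and $g_n$ denotes that limit. If there is no such l, put l(n) = 0 and $g_n=1$.

Consider an inequality (2) of player n. Let $l^*$ be the first index with $a^Te_{l^*}\ne0$, or ∞ if there is none. Passing to the limit gives:

- if $l^*>l(n)$, then α ≤ 0;
- if $l^*<l(n)$, then $a^Te_{l^*}>0$;
- if $l^*=l(n)$, then $g_n\,a^Te_{l^*}\ge\alpha$.

If $g_n=\infty$, the last case says that $a^Te_{l^*}>0$. We then replace $g_n$ by a finite number large enough to preserve these inequalities.

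*Compression.* Fix a small constant ρ > 0, and let ε ≤ ρ. Put $t_0=1$. Put $t_{l+1}=\varepsilon t_l$ if l is the level of some player, and $t_{l+1}=\rho t_l$ otherwise. Define

$$\lambda=\sum_{l=1}^Lt_le_l,\qquad s_n=g_n/t_{l(n)}.$$

In the three cases above, $s_na^T\lambda$ is respectively O(ε), at least $g_na^Te_{l^*}/(2\rho)$, and $g_na^Te_{l^*}+O(\varepsilon)$. For small ρ, all inequalities (2) therefore hold up to O(ε).

For each j, the first nonzero number among $(e_1)_j,(e_2)_j,\dots$ is positive, because $\lambda^\nu\ge0$. Hence λ ≥ 0 for small ρ. Finally, the players occupy at most min(N, k+1) levels. At most min(N−1, k) factors ε separate the two extreme ones, which gives the bound on the spread. ∎

**Assumption 2 (Separability).** Each $\Pi_n$ is a strongly concave function of $x_n$ plus a function of $x_{-n}$.

This covers the strongly concave case of [2, Assumption 6].

**Theorem 1.** Under Assumptions 1 and 2, every $x^*\in E$ satisfies $\operatorname{dist}(x^*,E_R)=O(R^{-1/\min(N-1,k)})$. For all N and k, this rate is attained.

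*Proof.* After a linear change of each player's variables, M = I. The NNE for r is then the unique minimizer of $\sum_nr_n\|x_n-c_n\|_2^2$ on the polytope $X\cap\{Ax\le b\}$.

This minimizer is continuous in c. At each c it equals the weighted projection of c onto the affine hull of some face. Such a projection is constant or has linear part $B(B^TWB)^{-1}B^TW$, where B is a basis matrix for the face and W is positive diagonal. For fixed B of full column rank, these matrices are bounded uniformly in W [9, 10]. There are finitely many faces, so the NNE is Lipschitz in c, uniformly in r. For the s of Proposition 1, the NNE of the original game is thus within O(ε) of $x^*$.

For sharpness, let d = min(N−1, k). For j = 1,…,d, give a variable $y_j\in[0,2]$ to player j and a variable $z_j\in[0,2]$ to player j+1, and impose $y_j+z_j\ge1$. Let $\Pi_n=-\frac12\|x_n\|_2^2$. Add idle players and slack constraints as needed.

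At the NNE, $z_j=1-y_j=s_{j+1}/(s_j+s_{j+1})$, so E contains a point with z = 0. Under the cap R, some j has $s_{j+1}/s_j\ge R^{-1/d}$. Then $z_j\ge\frac12R^{-1/d}$. ∎

## 4 Games with Interacting Utilities

The proof of Theorem 1 uses separability only to obtain stability that is uniform in r. We now show that this stability fails close to separable games, even when the players' reaction to r is unique.

**Definition 3.** Let 0 < κ < 1. A game is *κ-regular* if its strategy sets are boxes, $\|M-I\|_2\le\kappa$, and it has exactly one NNE for every r > 0.

In such a game, −F is strongly monotone with modulus 1−κ.

### 4.1 Computing with Prices

Write $z_+=\max(z,0)$. A *price circuit* specifies, for j = 0,…,k−1, a player $o_j$ and a function $f_j$ of variables $y_{ni}\in[0,1]$, where n ranges over the players and i ≤ j. We require that:

- $f_j$ is a signed sum of positive parts of affine functions (this includes all affine functions);
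- $f_j$ is nonincreasing in $y_{nj}$ for every n.

The *size* L of the circuit is a common bound on N, k, the number of terms and the absolute values of the coefficients.

**Lemma 2.** Given κ and L, there is γ ∈ (0,1) with the following property. Every price circuit of size L is realized by a κ-regular game with N players and k shared constraints, in which player n controls the variables $y_{nj}$ and the NNE for s satisfies

$$y_{nj}=\min(1,s_n\lambda_j),\qquad s_{o_j}\lambda_j=\gamma\,f_j(y)_+ .\tag{3}$$

For fixed κ and rational data, the game is constructed in time polynomial in L and the encoding length.

*Proof.* On the unit cube, write

$$\hat f_j(y):=f_j(y)+\sum_ny_{nj}=\sum_h\pm\,\ell_{jh}(y)_+$$

with affine $\ell_{jh}$. Choose players $\bar o_j\ne o_j$ and a small θ > 0. Each decision variable ξ has an owner, an interval and a target $T_\xi$:

| Variable | Owner | Interval | Target |
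|---|---|---|---|
| $y_{nj}$ | n | [0,1] | 0 |
| $y'_{nj}$ | any player other than n | [0,1] | $\theta y_{nj}$ |
| $w_{jh}$ | $\bar o_j$ | [0,1] | $\theta^2\ell_{jh}(y)$, with each $y_{\bar o_ji}$ replaced by $y'_{\bar o_ji}/\theta$ |
| $z_j$ | $o_j$ | [−1,1] | $\theta\sum_h\pm\,w_{jh}$ |

Each target depends only on variables of other players. Let $\Pi_n=-\frac12\sum_\xi(\xi-T_\xi)^2$, summed over the variables of player n. Shared constraint j is

$$\theta^{-3}z_j-\sum_ny_{nj}\le0 .$$

Taking all $z_j=-1$ gives a Slater point. The matrix M−I has dimension polynomial in L and entries O(Lθ). We can therefore take for 1/θ an integer, polynomially bounded in L/κ, such that $\|M-I\|_2\le\kappa$, $\theta^2|\ell_{jh}|<1$ and $\theta^3(|\hat f_j|+|f_j|)<1$ on the unit cube.

By (1), each variable ξ of player n is the projection of $T_\xi-s_n(A^T\lambda)_\xi$ onto its interval. Thus

$$y_{nj}=\min(1,s_n\lambda_j),\qquad y'=\theta y,\qquad w_{jh}=\theta^2\ell_{jh}(y)_+,$$

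and $z_j$ is the projection of $\theta^3\hat f_j-\theta^{-3}s_{o_j}\lambda_j$. This number is below 1. If it were at most −1, then $\lambda_j$ would be positive while constraint j is slack. So it equals $z_j$.

The left side of constraint j is therefore $f_j-\theta^{-6}s_{o_j}\lambda_j$, and complementarity is equivalent to (3) with $\gamma=\theta^6$. Conversely, the same formulas turn a solution of (3) into an NNE.

Finally, suppose $\lambda_0,\dots,\lambda_{j-1}$ are known. The function $\lambda_j\mapsto s_{o_j}\lambda_j-\gamma f_j(y)_+$ is continuous, strictly increasing, nonpositive at 0 and unbounded. By induction, (3) has exactly one solution. ∎

### 4.2 Bounds on the Cap Exponent

Put

$$p=\min(N-2,\,k-1),\qquad q=\max(N-2,\,k-1).$$

**Theorem 2 (Lower bound).** Let p ≥ 1 and 0 < κ < 1. Let $d_1,\dots,d_p$ be positive integers with sum q, and put $D_0=\prod_i(d_i+1)$. There are a κ-regular game with N players and k shared constraints, a linear function J and a constant β > 0 such that

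$$\min_EJ=0,\qquad \min_{E_R}J\ge\beta R^{-1/D_0}\quad\text{for all }R\ge1.$$

*Proof.* We build a price circuit and apply Lemma 2. Put $\beta=\gamma^2/2$.

Start with two players, called 0 and ∗, and with constraint 0, for which $o_0=0$ and $f_0=1$. Then $s_0\lambda_0=\gamma$. For every player n, including those added later,

$$u_n:=y_{n0}=\min(1,\gamma s_n/s_0).$$

A *block of order d* takes as input a sum v of variables y already defined, and outputs another such sum v′. It has two properties.

**(P1)** If v′ ≤ β, then $v/\beta\le(v'/\beta)^{d+1}$.

**(P2)** For each ε > 0, the ratios $s_n/s_0$ of its new players can be chosen so that v′ ≤ ε whenever v is small enough.

We give two constructions.

*Type A: one new player and d new constraints.* Call the player a and the constraints $j_1<\dots<j_d$. Set

$$o_{j_l}=a,\qquad f_{j_1}=v,\qquad f_{j_{l+1}}=y_{0j_l},\qquad v'=u_a+y_{0j_d}.$$

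If $u_a<1$, then (3) gives $y_{0j_l}=\min(1,\gamma^2f_{j_l}/u_a)$.

Suppose v′ ≤ β. Then $\gamma^2/u_a\ge1$, so a value truncated at 1 would remain 1 at all later steps. Since $y_{0j_d}<1$, no truncation occurs. Hence

$$v=y_{0j_d}(u_a/\gamma^2)^d\le v'(v'/\beta)^d,$$

which is (P1). For (P2), choose $u_a=\tau<1$. If $v\le\tau(\tau/\gamma^2)^d$, then v′ ≤ 2τ.

*Type B: d new players and one new constraint.* Call the players $a_1,\dots,a_d$, let $a_0=0$, and call the constraint j. Set

$$o_j=a_d,\qquad f_j=v+\sum_{l=1}^d(u_{a_l}-y_{a_{l-1}j})_+,\qquad v'=y_{0j}+\sum_{l=1}^du_{a_l}.$$

The function $f_j$ has the required monotonicity. Write $t=\lambda_j/\lambda_0$ and $\sigma_l=s_{a_l}\lambda_0$, so that $\sigma_0=\gamma$.

Suppose v′ ≤ β. Then $t\le v'/\gamma\le\gamma/2$, $u_{a_l}=\sigma_l$ and $y_{a_lj}=t\sigma_l$. Equation (3) reads

$$t\sigma_d/\gamma=v+\sum_{l=1}^d(\sigma_l-t\sigma_{l-1})_+.\tag{4}$$

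By telescoping,

$$\sigma_d-\gamma t^d=\sum_{l=1}^dt^{d-l}(\sigma_l-t\sigma_{l-1})\le t\sigma_d/\gamma\le\sigma_d/2 .$$

Hence $\sigma_d\le2\gamma t^d$. Now (4) gives

$$v\le2t^{d+1}\le2(\gamma/2)^{d+1}(v'/\beta)^{d+1}\le\beta(v'/\beta)^{d+1},$$

which is (P1).

For (P2), choose $\sigma_l=\gamma\tau^l$ with τ < 1, and let $v\le\tau^{d+1}$. At t = τ, the sum in (4) vanishes and the left side is at least v. By monotonicity, the solution of (3) has t ≤ τ. Thus v′ ≤ (d+1)τ.

*Assembly.* Put $v_{p+1}=u_*$. For i = p,…,1, add a block of order $d_i$ with input $v_{i+1}$ and output $v_i$. Use type A if p = N−2, and type B otherwise. In both cases there are N players and k constraints.

Let $J=v_1\ge0$. The input of a block does not depend on the factors of its new players. Since $u_*$ can be made arbitrarily small, (P2) shows that the infimum of J over the NNEs is 0.

Consider an NNE of spread at most R. If J > β, the bound is immediate. Otherwise (P1), applied p times, gives

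$$u_*\le\beta(J/\beta)^{D_0}.\tag{5}$$

Then $u_*=\gamma s_*/s_0\ge\beta/R$, and so $J\ge\beta R^{-1/D_0}$. ∎

**Theorem 3 (Upper bound).** Under Assumption 1, every $x^*\in E$ satisfies $\operatorname{dist}(x^*,E_R)=O(R^{-1/\Delta})$, where

$$\Delta=2^p\binom{p+2q+1}{p}.$$

If p = 1, one may replace Δ by q+1. Neither monotonicity nor uniqueness of the NNE is required.

*Proof.* See Appendices A.1–A.3. ∎

**Corollary 1.** We have

$$D(2,k)=D(N,1)=1,\qquad D(3,k)=k,\qquad D(N,2)=N-1.$$

For p ≥ 1,

$$(\lfloor q/p\rfloor+1)^p\le D(N,k)\le(22q/p)^p .$$

The same statements hold if Definition 2 is restricted to κ-regular games, for any κ ∈ (0,1).

*Proof.* For p = 0, combine Δ = 1 with the example in Theorem 1, which is κ-regular. For p ≥ 1, apply Theorem 2 with all $d_i\ge\lfloor q/p\rfloor$, and let $x^*$ minimize J on E. Since J is linear, $\operatorname{dist}(x^*,E_R)=\Omega(R^{-1/D_0})$. For p = 1 this matches Theorem 3. In general $p+2q+1\le4q$, so $\Delta\le(8eq/p)^p\le(22q/p)^p$. ∎

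**Remark 4.1.** These are worst-case results about exact equilibria. The games of Lemma 2 use an exact cancellation, and we make no claim about generic data. Proposition 1 also offers a remedy. In every game, linear subsidies of size O(ε) and a spread of $O(\varepsilon^{-\min(N-1,k)})$ make the target itself an NNE.

## 5 Consequences for Incentive Design

### 5.1 Sampling the Scaling Factors

A cost that does not change over a very wide range of r need not be close to optimal.

**Corollary 2.** Let N ≥ 3 and 0 < κ < 1. There are a κ-regular game with N players and N shared constraints, and an affine cost J: X → [0,1], such that J = 1 on $E_R$ for all $R\le2^{2^{N-2}}$, while J = 0 at some NNE.

*Proof.* Take the circuit of Theorem 2 with p = q = N−2, so that $D_0=2^{N-2}$. Add a last constraint j with $o_j=*$ and $f_j=\beta/2-v_1$. This is legitimate because γ depends only on κ and a bound on the size, and β < 1. Set $J=1-y_{0j}$. By (3),

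$$y_{0j}=\min\bigl(1,\ \gamma(\beta/2-v_1)_+\,s_0/s_*\bigr).$$

If $R\le2^{D_0}$, then $v_1\ge\beta/2$ and J = 1. Along NNEs with $v_1\to0$, inequality (5) gives $s_0/s_*\to\infty$. Hence eventually J = 0. ∎

With ten players and ten constraints, the principal may thus gain nothing until the price ratio exceeds $2^{256}$.

### 5.2 Complexity of the Principal's Problem

The class ∃ℝ consists of the problems that reduce in polynomial time to the solvability of a system of polynomial equations and inequalities over the reals. It contains NP.

We use the following theorem of Mnëv and Shor [15, 16]. Given a sign $\chi(i,j,l)\in\{\pm1\}$ for each triple $1\le i<j<l\le H$, it is ∃ℝ-complete to decide whether there are H points in the plane whose triples have these orientations.

**Theorem 4.** Consider a game with rational data and a rational affine cost J: X → [0,1], with N and k part of the input.

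(a) Deciding whether some NNE has J ≤ 1/2 is ∃ℝ-complete.

(b) For any fixed κ ∈ (0,1), hardness persists for κ-regular games whose NNE is computable in polynomial time from rational r. It does so under the promise that either J = 0 at some NNE or J = 1 at all of them.

(c) Deciding whether some GNE has J ≤ 1/2 is in NP.

*Proof.* For (c), guess the active local and shared constraints. Then (1) becomes a linear system in x, Λ and the local multipliers. For membership in (a), note that (1) with $\Lambda=s\lambda^T$ and s > 0 is a polynomial system in these variables and (s, λ).

For hardness, let χ be given. Take players 0, e, g, and $a_i,a_i'$ for i = 1,…,H. All constraints have $o_j=0$.

Let $f_0=1$ and define $u_n=y_{n0}$ as before. For n ≠ 0, these numbers range independently over (0,1]. For i = 1,…,H, let $f_i=u_{a_i}$. By (3), $\lambda_i=u_{a_i}\lambda_0$, so

$$y_{a_l'\,i}=u_{a_i}u_{a_l'}\qquad\text{whenever }u_{a'_l}<1 .$$

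The orientation determinant of any three of the points $P_i=(u_{a_i},u_{a'_i})$ is a linear combination of these products. Let $G_1,\dots,G_T$ be the following affine functions of y:

- the functions $1-u_{a'_l}$;
- for each triple, its sign χ times its determinant, with every product replaced by the corresponding $y_{a'_l\,i}$.

Finally, put

$$f_{H+1}=u_e-\sum_{t=1}^T(u_e-G_t)_+,\qquad J=1-y_{g,H+1}.$$

Lemma 2 produces the game in polynomial time. Equations (3) give its NNE explicitly in three rounds of arithmetic.

Suppose J < 1 at some NNE. Then $f_{H+1}>0$, which forces every $G_t>0$. Hence the points $P_i$ realize χ.

Conversely, suppose χ is realizable. Translate and scale a realization into $(0,1)^2$, and choose the factors of the players $a_i,a'_i$ accordingly. All $G_t$ are then positive. Choose $s_e$ so that $u_e\le\min_tG_t$, which gives $f_{H+1}=u_e>0$. This value does not depend on $s_g$. For large $s_g$, we obtain $y_{g,H+1}=1$ and J = 0. ∎

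Unless NP = ∃ℝ, restricting the search from GNEs to NNEs therefore takes the selection problem out of NP.

**Remark 5.1.** In Theorems 2 and 4 and Corollary 2, the criterion −J can be taken to be the social welfare. Each monomial of $J+\sum_n\Pi_n$ involves at most two players. Subtracting it from the utility of a third player leaves F, and hence all equilibria, unchanged.

## 6 Conclusion

For linear-quadratic games with shared constraints and a Slater point, a cap R costs only O(1/R) when there are two players or one constraint. Separability with strong concavity keeps the exponent at min(N−1, k). Arbitrarily weak interactions can make it exponential, and they make the uncapped principal's problem ∃ℝ-complete. Strong monotonicity and a unique reaction to r prevent neither effect.

The exact value of D(N,k) remains open for N ≥ 4 and k ≥ 3. It would also be useful to obtain rates that are uniform in the target, and to treat the private coupling constraints of [2].

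## Appendix

We use standard facts on semialgebraic sets and Puiseux series [17].

### A.1 Reduction to a Rank-One Problem

Let $\varphi(\eta)=\operatorname{dist}(x^*,E_{1/\eta})$ for 0 < η < 1. This function is semialgebraic and nondecreasing, and it tends to 0 with η. If it vanishes somewhere, Theorem 3 is trivial. Otherwise it is analytic and strictly increasing on some interval $(0,\eta_0)$, and

$$\varphi(\eta)\sim c_0\eta^\omega$$

with $c_0>0$ and rational ω > 0. We must bound ω from below.

By strict monotonicity, any s that attains φ(η) has spread exactly 1/η. For some players $n_-\ne n_+$, its price matrix therefore satisfies

$$\Lambda_{n_-}=\eta\Lambda_{n_+},\qquad 0\le\Lambda_{n_-}\le\Lambda_n\le\Lambda_{n_+}\ \text{ for all }n,\qquad\Lambda_{n_-}\le C\mathbf 1,\tag{6}$$

with C from Lemma 1. Conversely, a matrix of rank at most one satisfying (6) can be written as $s\lambda^T$ with spread at most 1/η.

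Consider the pairs (Λ, ε) with ε ≤ diam X for which (1) has a solution x within distance ε of $x^*$. Fixing the active constraints and projecting out x shows that they form a finite union of polyhedra. By semialgebraicity, after decreasing $\eta_0$, one polyhedron and one pair $(n_-,n_+)$ yield the minimum for all $\eta<\eta_0$.

Impose (6), eliminate row $n_-$, and transpose if necessary. We obtain

$$\varphi(\eta)=\min\{\varepsilon:\ \operatorname{rank}Y\le1,\ \ \langle L_i,Y\rangle+g_i\varepsilon+h_i\ge0\ \text{ for all }i\},\tag{7}$$

where Y has size (p+1)×(q+1). The data $\vartheta(\eta)=(L_i,g_i,h_i)_i$ are affine in η. The inequalities define a polytope P(η), on which the entries of Y lie in [0, C/η] and ε lies in [0, diam X].

### A.2 Proof of the General Bound in Theorem 3

We first let the data ϑ in (7) be arbitrary, keeping the number of inequalities fixed.

**Lemma 3.** There is a finite family of nonzero real polynomials Q(ϑ, ε), each of degree at most Δ in ε, with the following property. Whenever the minimum in (7) is attained with value ε, some member vanishes at (ϑ, ε).

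*Proof.* Let (Y, ε) be a minimizer, I its set of active inequalities, and j = |I| ≥ 1. If Y = 0, use $Q=g_i\varepsilon+h_i$ with i ∈ I. Otherwise $Y=uv^T$ lies on the manifold $\mathcal M$ of rank-one matrices, which has dimension p+q+1.

Call ϑ *exceptional* if one of the following holds:

- some $L_i$ has rank less than p+1;
- $g_ih_{i'}=g_{i'}h_i$ for some i ≠ i′;
- for some index set I′, the vector $-h_{I'}$ is a critical value of the map $(Y,\varepsilon)\mapsto(\langle L_i,Y\rangle+g_i\varepsilon)_{i\in I'}$ on $\mathcal M\times\mathbb R$.

By the theorems of Sard and Fubini, the exceptional data form a semialgebraic null set. A nonzero polynomial in ϑ vanishes on this set, and we include it in the family.

For all other data, the active gradients are independent. Thus j ≤ p+q+2, and there is a Lagrange multiplier $\mu\in\mathbb R^I$ with

$$\mu^Tg_I=1,\qquad u^TL_\mu=0,\qquad L_\mu v=0,\qquad\text{where }L_\mu=\sum_{i\in I}\mu_iL_i .$$

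Since each $L_i$ has full row rank, j ≥ 2. Choose $l_0$ with $u_{l_0}\ne0$. The point $([u],[v],[\mu])\in\mathbb P^p\times\mathbb P^q\times\mathbb P^{j-1}$ solves

$$(u^TL_iv)_{i\in I}\in\operatorname{span}(g_I,h_I),\qquad u^TL_\mu=0,\qquad(L_\mu v)_l=0\ \ (l\ne l_0).\tag{8}$$

These are j−2, q+1 and p bilinear equations. Their total number equals the dimension of the product of projective spaces.

Let V be the variety of complex tuples (ϑ, [u], [v], [μ]) that satisfy (8), with $g_I,h_I$ independent, $u_{l_0}\ne0$ and $\mu^Tg_I\ne0$. With the other variables fixed, (8) is linear in the matrices $L_i$. Its coefficient tensors are

$$\nu\otimes u\otimes v,\qquad\mu\otimes u\otimes e_l,\qquad\mu\otimes e_l\otimes v\ \ (l\ne l_0),$$

where the $e_l$ are standard basis vectors and ν runs through a basis of the annihilator of $g_I,h_I$. These tensors are independent, because μ lies outside that annihilator and $u_{l_0}\ne0$. Hence V is a vector bundle over an irreducible base, and its dimension equals that of the space of data.

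On V, write $(u^TL_iv)_{i\in I}=\alpha_1g_I+\alpha_2h_I$. At our minimizer, $\alpha_2\ne0$ and $\varepsilon=\alpha_1/\alpha_2$. This ratio is a rational function on V.

If the projection of V to the space of data is not dominant, a nonzero polynomial in ϑ vanishes on its image, and we use that polynomial. Otherwise the generic fibre is finite and consists of isolated solutions of (8). By the multihomogeneous Bézout theorem [18], their number is at most the coefficient of $Z_1^pZ_2^qZ_3^{j-1}$ in

$$(Z_1+Z_2)^{j-2}(Z_1+Z_3)^{q+1}(Z_2+Z_3)^p .$$

A term is determined by the p factors that contribute $Z_1$, together with a choice in each of the last p factors. The coefficient is therefore at most $2^p\binom{j+q-1}{p}\le\Delta$.

So the function field of V has degree at most Δ over $\mathbb C(\vartheta)$. Clearing denominators in the minimal polynomial of $\alpha_1/\alpha_2$ gives a polynomial Q of degree at most Δ in ε. By irreducibility, $Q(\vartheta,\alpha_1/\alpha_2)=0$ on V wherever $\alpha_2\ne0$.

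In either case, a nonzero real or imaginary part of the polynomial serves. There are finitely many choices of I and $l_0$. ∎

The data ϑ(η) may be exceptional, so we perturb them. Fix $0<\eta_1<\eta_2<\eta_0$. The polytopes P(η), for $\eta\in[\eta_1,\eta_2]$, lie in a common compact set. The data whose affine functions are all positive on this set form a nonempty open set. Choose ϑ′ in it so that no $Q(\vartheta(\eta_1)+\vartheta',\cdot)$ is the zero polynomial.

Fix $\eta\in[\eta_1,\eta_2]$. For ζ > 0, the polyhedron with data ϑ(η)+ζϑ′ contains P(η). Since P(η) is nonempty and bounded, these polyhedra are uniformly bounded for small ζ. Their limit points as ζ → 0 lie in P(η). The perturbed minimum is therefore attained, and it tends to φ(η).

For each Q of Lemma 3, write

$$Q(\vartheta(\eta)+\zeta\vartheta',\varepsilon)=\zeta^m\bigl(Q_0(\eta,\varepsilon)+\zeta Q_1(\eta,\zeta,\varepsilon)\bigr)$$

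with polynomials $Q_0\ne0$ and $Q_1$. Letting ζ → 0 shows that, for each $\eta\in[\eta_1,\eta_2]$, some $Q_0$ vanishes at (η, φ(η)). One $Q_0$ does so for infinitely many such η. By analyticity, it does so on all of $(0,\eta_0)$.

Write this identity as $\sum_{i=0}^{\Delta}a_i(\eta)\varphi(\eta)^i=0$, with polynomials $a_i$ not all zero. Two nonzero terms must have the same order at η = 0. Hence (i−i′)ω is a positive integer for some 0 ≤ i′ < i ≤ Δ, and ω ≥ 1/Δ. ∎

### A.3 Proof of Theorem 3 for p = 1

A nonnegative matrix with two rows and rank at most one has the form $Y=(t,1-t)^Tv^T$, with t ∈ [0,1] and $v\in\mathbb R^{q+1}$. For fixed t and η, problem (7) is a linear program in (v, ε) over a polytope.

Only the q+1 columns of v depend on t, and they do so affinely. All minors of the augmented constraint matrix are thus polynomials in t of degree at most q+1, with coefficients in ℝ[η]. Let $\mathcal S$ consist of the nonzero minors, together with t and 1−t. By Cramer's rule, each basis has value f(t)/g(t) for two minors f and g, and its feasibility is determined by the signs of $\mathcal S$.

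Choose one basis and a semialgebraic function $t^*(\eta)$ that are optimal for all small η. We identify such functions with Puiseux series, and write ord for the least exponent. Then $\operatorname{ord}(f/g)(t^*)=\omega$. By optimality,

$$\operatorname{ord}(f/g)(t)\le\omega\quad\text{whenever }\mathcal S\text{ has the same signs at }t\text{ as at }t^*.\tag{9}$$

Every root z of a member of $\mathcal S$ is a complex Laurent series in $\eta^{1/e(z)}$, for some positive integer e(z) ≤ q+1. We show that $\omega\in\frac1{e(z)}\mathbb Z$ for some root z, which gives ω ≥ 1/(q+1). This is clear if $t^*$ is itself a root.

Otherwise let $\rho=\max_z\operatorname{ord}(t^*-z)$, attained at $z_0$. Let $t_0$ be the sum of the terms of $t^*$ with exponent below ρ. It is also a truncation of $z_0$. Every root satisfies

$$\operatorname{ord}(t^*-z)=\min(\operatorname{ord}(t_0-z),\rho).$$

For $S\in\mathcal S$, write $S(t_0+T)=\sum_iS_iT^i$. By Gauss's lemma, the quantity $\min_i(\operatorname{ord}S_i+i\rho)$ is additive under products of polynomials. Factoring S into linear factors therefore gives

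$$\operatorname{ord}S(t^*)=\min_i(\operatorname{ord}S_i+i\rho).\tag{10}$$

*Case 1: some root z has $\operatorname{ord}(z-t_0)=\rho$.* Then ρ and all exponents of $t_0$ lie in $\frac1{e(z)}\mathbb Z$. By (10), so does ω.

*Case 2: there is no such root.* Then $\operatorname{ord}(z_0-t_0)>\rho$, so $t^*=t_0+c_1\eta^\rho+\cdots$ with real $c_1\ne0$. By the Newton polygon, the minimum in (10) is attained at a single index for every S.

For rational ρ′ close to ρ, the same term dominates at $t=t_0+c_1\eta^{\rho'}$. Hence $\mathcal S$ has the same signs at t as at $t^*$, and

$$\operatorname{ord}(f/g)(t)=\omega_0+m\rho',\qquad\omega=\omega_0+m\rho,$$

with fixed $\omega_0\in\frac1{e(z_0)}\mathbb Z$ and m ∈ ℤ. Applying (9) on both sides of ρ gives m = 0. Thus $\omega=\omega_0\in\frac1{e(z_0)}\mathbb Z$. ∎
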